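\documentclass[conference,10pt,twocolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{A Sharp Condition for Size-Independent Vote Aggregation with Opinion-Dependent Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the voting diffusion model in which neighbors in a connected graph meet at unit rate and average their scores for a selected set of candidates. The selection may depend on all current and past opinions, but not on the future. It includes each candidate with conditional probability at least $p(t)$, where $p$ is positive and nonincreasing. The initial scores are uncorrelated across agents, with a common mean and variance at most one. We show that the worst mean-square disagreement at time $t$, over all finite connected graphs and all such selections, is $\exp(-\Theta(J(t)))$ up to absolute constant factors, where $J(t)=\int_0^t\sqrt{p(s)}\,ds/(1+s)$. Thus agreement at a speed independent of the society is guaranteed if and only if $J(\infty)=\infty$, whereas a fixed society needs only $\int_0^\infty p=\infty$. For constant $p$, the optimal decay exponent has order $\sqrt p$, and it equals $1/2$ when $p>7-4\sqrt3$. The lower bound holds on square tori and is obtained by adding discussions to binomial selection. We give applications to top-$k$ gossip with random extra subjects and to translation-invariant dynamics on $\Z^2$.
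\end{abstract}

\section{Introduction}\label{sec:intro}
A society can aggregate its votes without a central authority if neighbors repeatedly average their scores, because averaging preserves the Borda score of every candidate. A conversation usually covers only a few candidates, and which ones it covers depends on what the participants already think. Touri, Farnoud, Nedi\'c and Milenkovic~\cite{TFNM} captured this in the \emph{voting diffusion model}, which contains the gossip algorithm~\cite{Boyd} and top-$k$ selective gossip~\cite{UR}. They proved that a finite society converges however the subjects are chosen. They also proved an infinite flow condition: agents linked by pairs who discuss a candidate infinitely often come to agree on that candidate. They asked for rates of convergence and singled out \emph{binomial selection}, where each candidate is discussed independently with probability $p$.

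The known rates are of two kinds. Those of the first kind depend on the size or the spectral gap of the network. They cover gossip~\cite{Boyd}, time-varying and state-dependent averaging~\cite{NOOT,Verma}, and rank aggregation by gossip~\cite{LeCaillec}. Those of the second kind use independence of the initial opinions and are nearly or entirely free of the size. Elboim, Peres and Peretz~\cite{EPP} showed that gossip brings $m$ bounded i.i.d.\ opinions within $\epsilon$ of each other in expected time $O(\epsilon^{-4}\log^2(m/\epsilon))$ on every connected graph. Zuo~\cite{Zuo} treated unbounded opinions, and Gantert and Vilkas~\cite{GV} proved mean-square convergence on infinite graphs of bounded degree. These three works are the closest to ours. They condition on the schedule and view each opinion as a weighted sum of independent variables. That step is unavailable when the subjects depend on the opinions.

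We determine when a size-independent mean-square rate survives such dependence. Suppose that, given the past, each candidate is discussed at a meeting at time $t$ with probability at least $p(t)$, where $p$ is nonincreasing. For a fixed connected society, the infinite flow condition is ensured by $\int_0^\infty p=\infty$. For initial scores that are uncorrelated, with a common mean and bounded variance, we prove that convergence is uniform over all connected societies and all such selections exactly when
\begin{equation}\label{eq:test}
\int_0^\infty\frac{\sqrt{p(t)}}{1+t}\,dt=\infty .
\end{equation}
The same integral gives the worst-case rate, up to an absolute constant in the exponent. For example, $p(t)=(\log(3+t))^{-\theta}$ suffices for $0\le\theta\le2$ and fails for $\theta>2$. Binomial selection alone converges uniformly for every $\theta\ge0$, so the failure is caused by \emph{extra} discussions. These can move disagreement to longer length scales, where it decays more slowly. Doubling the length scale costs a fraction of order $\sqrt p$ of the disagreement, and about $\log t$ doublings are needed to survive until time $t$.

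Several ingredients have precedents. Our upper bound starts from the usual energy identity for averaging~\cite{AL} and tracks a ratio of norms that is used as a length scale in fluid mixing~\cite{MD}. Our lower bound drags a vector along slowly changing projections. This idea underlies known divergent products of projections and of conditional expectations~\cite{AK,KP,Komisarski}. Repeating one step at successive scales is familiar from self-similar mixing~\cite{ACM}. Extra updates are known to delay mixing in some other systems~\cite{Holroyd}, and symmetric averaging can fail to converge for a continuum of agents~\cite{HO}. To our knowledge, the criterion~\eqref{eq:test} and the matching bounds behind it are new.

Section~\ref{sec:model} sets up the model and gives examples. Section~\ref{sec:conv} states and proves the main result. Section~\ref{sec:impl} applies it to arbitrary initial profiles, top-$k$ lists and an infinite society. Section~\ref{sec:concl} concludes.

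\textbf{Notation}: We write $[n]=\{1,\dots,n\}$, and $\one$ is the all-ones vector. For an edge $e$ of a graph $G=([m],E)$, the vector $\chi_e\in\R^m$ has entries $1$ and $-1$ at the two ends of $e$ and zeros elsewhere. We put $(\nabla x)_e=\chi_e^Tx$. Edge weights $a$ define the matrix $L_a=\sum_e a_e\chi_e\chi_e^T$. Unit weights give the Laplacian $L=\nabla^T\nabla$, whose pseudo-inverse is $L^+$. Inner products on vertices and on edges are both \emph{divided by the number of vertices}, so that $\|x\|^2=\frac1m\sum_i x_i^2$ and $\|\nabla x\|^2=\ip{x}{Lx}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Dynamic System Viewpoint}\label{sec:model}
We run the model of~\cite{TFNM} in continuous time, so that societies of different sizes can be compared. The society is a finite connected simple graph $G=([m],E)$ with $m\ge2$ and no restriction on the degrees. The score that agent $i$ gives to candidate $j\in[n]$ at time $t$ is $X_{ij}(t)$.

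\subsection{Voting Diffusion with a Floor}
The dynamics is adapted to a filtration $\{\F_t\}$ and is specified as follows.
\begin{enumerate}[(I)]
\item The initial profile $X(0)$ is square integrable.
\item Each edge carries an independent Poisson clock of rate one. Its two ends meet when the clock rings.
\item At a meeting at time $t$, a set $S(t)\subseteq[n]$ of subjects is selected. For each $j\in S(t)$, both agents replace their scores for $j$ by the average of the two.
\end{enumerate}
Listing the meetings in order gives the discrete-time model of~\cite{TFNM} with uniformly chosen edges. Let $N_e^{(j)}(t)$ count the discussions of candidate $j$ on edge $e$ up to time $t$. Throughout, $p:[0,\infty)\to(0,1]$ is nonincreasing.

\begin{definition}
The subject process has \emph{floor} $p$ if each $N_e^{(j)}$ has a predictable intensity $a_e^{(j)}(t)\in[p(t),1]$. That is, $N_e^{(j)}(t)-\int_0^t a_e^{(j)}(s)\,ds$ is an $\{\F_t\}$-martingale.
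\end{definition}

Thus $a_e^{(j)}(t)$ is the probability, given the past, that $j$ is discussed if $e$ rings at time $t$. It may depend on the history of the whole society and on outside information.

From now on we fix a candidate, drop the superscript, and write $x(t)\in\R^m$ for its column of $X(t)$. A discussion on $e$ applies the orthogonal projection
\begin{equation}\label{eq:update}
x\longmapsto x-\tfrac12(\nabla x)_e\,\chi_e .
\end{equation}
Hence the average score $\bar x$ is conserved, and the \emph{disagreement}
\[
D(t)=\Ex\|x(t)-\bar x\one\|^2
\]
is nonincreasing. The mean profile $u(t)=\Ex x(t)$ satisfies $u'=-\frac12\Ex[L_{a(t)}x(t)]$. On a time interval where $a$ is deterministic, this becomes
\begin{equation}\label{eq:heat}
u'=-\tfrac12L_{a(t)}u .
\end{equation}

\begin{definition}
The initial scores are \emph{standard} if $x_1(0),\dots,x_m(0)$ are pairwise uncorrelated, with a common mean and variances at most one. We let $D_p^*(t)$ be the supremum of $D(t)$ over all finite connected graphs, all standard initial scores and all subject processes with floor $p$.
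\end{definition}

\subsection{Some Examples of Processes with a Floor}
\begin{itemize}
\item \textit{Gossip:} Every meeting covers every candidate, so $a\equiv1$. We call this \emph{full discussion}.
\item \textit{Binomial Selection:} The subjects form a random set $B(t)$ that contains each candidate independently with probability $p(t)$. Here $a_e(t)=p(t)$.
\item \textit{Selective Gossiping with Random Extra Subjects:} The two agents discuss $B(t)$ together with their top-$k$ lists, or together with the candidates on which they nearly agree, as in the Hegselmann--Krause rule of~\cite{TFNM}. Both processes have floor $p$. Replacing $B(t)$ by one uniformly chosen candidate gives floor $1/n$.
\item \textit{Agenda Setting:} An observer of the past chooses any $a_e(t)\in[p(t),1]$. Each meeting draws a fresh uniform variable $U\in[0,1]$, and the candidate is discussed if $U\le a_e(t)$. The discussions with $U\le p(t)$ are those of binomial selection, so the observer only adds discussions.
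\end{itemize}

\section{Convergence Analysis}\label{sec:conv}
Our main result determines $D_p^*$ in terms of
\[
J(t)=\int_0^t\frac{\sqrt{p(s)}}{1+s}\,ds .
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every nonincreasing $p:[0,\infty)\to(0,1]$ and every $t\ge0$,
\[
c\exp(-CJ(t))\le D_p^*(t)\le C\exp(-J(t)/3).
\]
In particular, $D_p^*(t)\to0$ if and only if $J(\infty)=\infty$. For given $p$ and $t$, the lower bound is achieved with independent uniform $\pm1$ scores on every square torus whose side is a sufficiently large power of two.
\end{theorem}

For a constant floor, the upper bound can be made more precise.

\begin{theorem}\label{thm:const}
Let $p\in(0,1]$ be constant, and let $C_p$ denote a constant depending only on $p$.
\begin{enumerate}[(a)]
\item If $p<7-4\sqrt3\approx0.072$, then
\[
c(1+t)^{-C\sqrt p}\le D_p^*(t)\le C_p(1+t)^{-2\sqrt p/(1+p)}.
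\]
\item If $p>7-4\sqrt3$, then
\[
c(1+t)^{-1/2}\le D_p^*(t)\le C_p(1+t)^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\subsection{Decay for Every Subject Process}
Put
\[
\beta(t)=\frac{2\sqrt{p(t)}}{1+p(t)} .
\]
This function is nonincreasing, and $\sqrt p\le\beta\le\min(1,2\sqrt p)$. The next lemma is the core of the upper bound.

\begin{lemma}\label{lem:decay}
Consider a subject process with floor $p$, and let $T\ge1$. Let $y(0)$ be a square integrable, $\F_0$-measurable vector in the span of the eigenvectors of $L$ with eigenvalues at least $1/T$. Let $y(t)$ undergo the same projections~\eqref{eq:update} as $x(t)$. Then
\[
\Ex\|y(t)\|^2\le3\,\Ex\|y(0)\|^2\exp\Big(-\int_0^t\frac{\beta(s)\,ds}{12T+s}\Big).
\]
\end{lemma}
\begin{proof}
The vector $y=y(t)$ stays orthogonal to $\one$. Define the edge vectors
\[
g=\nabla y,\qquad h=\nabla L^+y,\qquad f_e=a_eg_e ,
\]
and the functions
\[
V(t)=\Ex\|y\|^2,\qquad H(t)=\Ex\ip{y}{L^+y}+\tfrac12V(t).
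\]
For random edge vectors, write $(f,g)=\Ex\ip{f}{g}$ and $|f|^2=(f,f)$. Then
\begin{equation}\label{eq:gh}
(g,h)=V,\qquad |h|^2\le H .
\end{equation}

A discussion on $e$ changes $\|y\|^2$ by $-g_e^2/(2m)$. It changes $\ip{y}{L^+y}$ by
\[
\tfrac1m\big(-g_eh_e+\tfrac14g_e^2\,\chi_e^TL^+\chi_e\big).
\]
Here $\chi_e^TL^+\chi_e\le1$, because this number is a diagonal entry of the orthogonal projection $\nabla L^+\nabla^T$. On the given graph, all these jumps are bounded by a constant multiple of the integrable variable $\|y(0)\|^2$. We may therefore replace $dN_e$ by $a_e\,dt$ under the expectation. So $V$ and $H$ are absolutely continuous and, almost everywhere,
\begin{equation}\label{eq:VH}
V'=-\tfrac12(f,g),\qquad H'\le-(f,h).
\end{equation}
We may assume $V(0)>0$. Then $V$ stays positive, since $V'\ge-\frac12\lambda_{\max}(L)V$. Put $z=\log(V(0)/V)$, so that $z'=(f,g)/(2V)$.

We first bound the growth of $H/V$ in terms of $z$. From $(a_e-p)(1-a_e)\ge0$ we get $|f|^2+p|g|^2\le(1+p)(f,g)$. This yields the Kantorovich inequality
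\[
\beta\,|f|\,|g|\le(f,g).
\]
By~\eqref{eq:gh}, the vector $g-2Vh/|h|^2$ is a reflection of $g$, so its norm is $|g|$. Pairing it with $f$ gives
\[
(f,g)-\frac{2V}{|h|^2}(f,h)\le|f|\,|g|\le\frac{(f,g)}{\beta}.
\]
With~\eqref{eq:gh} and~\eqref{eq:VH}, this implies $H'\le(1/\beta-1)Hz'$, that is, $(\log(H/V))'\le z'/\beta$. Let $\zeta(t)=\int_0^t z'(s)\,ds/\beta(s)$. Since $H(0)/V(0)\le T+\frac12\le\frac32T$, we conclude that
\begin{equation}\label{eq:scale}
H/V\le\tfrac32T\exp(\zeta).
\end{equation}

Next, \eqref{eq:gh} gives $V^2\le|g|^2H$, so $z'\ge p|g|^2/(2V)\ge pV/(2H)$. Using~\eqref{eq:scale} and $p\ge\beta^2/4$, we obtain $\zeta'\ge\beta\exp(-\zeta)/(12T)$. Therefore
\begin{equation}\label{eq:zeta}
\exp(\zeta(s))\ge1+\frac1{12T}\int_0^s\beta .
\end{equation}

Finally, fix $t$. For $\theta\in(0,1)$, the set $\{s\in[0,t]:\beta(s)>\theta\}$ is an initial interval, possibly empty. Call its length $s_\theta$. By~\eqref{eq:zeta},
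\[
\zeta(s_\theta)\ge\log\Big(1+\frac{\theta s_\theta}{12T}\Big)\ge\log\theta+\int_0^{s_\theta}\frac{ds}{12T+s}.
\]
Integrating over $\theta$ and using Fubini's theorem twice,
\[
z(t)=\int_0^t\beta\zeta'=\int_0^1\zeta(s_\theta)\,d\theta\ge-1+\int_0^t\frac{\beta(s)\,ds}{12T+s}.
\]
The lemma follows because $\exp(1)<3$.
\end{proof}

We also need the known fact that a connected graph has few small eigenvalues (see~\cite{Friedman}). We include a short proof.

\begin{lemma}\label{lem:count}
For each integer $b\ge2$, the matrix $L$ has at most $2m/b$ eigenvalues in $(0,b^{-2}]$.
\end{lemma}
\begin{proof}
Let $i_0,\dots,i_{2m-2}$ be a closed walk that traverses each edge of a spanning tree twice. The vectors that vanish at $i_0,i_b,i_{2b},\dots$ form a subspace of codimension at most $1+2m/b$. For $y$ in this subspace, apply the Cauchy--Schwarz inequality along the walk, starting from the last index divisible by $b$. Summing over the walk gives
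\[
\sum_i y_i^2\le\frac{b(b-1)}2\sum_{l=1}^{2m-2}(y_{i_l}-y_{i_{l-1}})^2\le b(b-1)\,y^TLy .
\]
By the Courant--Fischer theorem, at most $1+2m/b$ eigenvalues lie in $[0,b^{-2}]$. One of them is zero.
\end{proof}

\begin{proof}(Upper bounds in Theorems~\ref{thm:main} and~\ref{thm:const})
Write $x(0)-\bar x\one=\sum_{r\ge0}y^{(r)}$. Here $y^{(0)}$ is the spectral component for eigenvalues above $1/4$, and for $r\ge1$, $y^{(r)}$ is the component for eigenvalues in $(4^{-r-1},4^{-r}]$. The mean of $x(0)$ is a multiple of $\one$, and its covariance matrix is at most the identity. Lemma~\ref{lem:count} therefore gives $\Ex\|y^{(r)}\|^2\le2^{1-r}$.

The realized projections act linearly, so we may apply Lemma~\ref{lem:decay} to each component, with $T=4^{r+1}$. Put $A_r=48\cdot4^r$. Minkowski's inequality gives
\begin{equation}\label{eq:sum}
\sqrt{D(t)}\le\sqrt6\sum_{r\ge0}2^{-r/2}\exp\Big(-\frac12\int_0^t\frac{\beta(s)\,ds}{A_r+s}\Big).
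\end{equation}
Since $\beta\ge\sqrt p/3$ and $p\le1$, the integral is at least $(J(t)-\log A_r)/3$. The series $\sum_r2^{-r/2}A_r^{1/6}$ converges, which proves the upper bound in Theorem~\ref{thm:main}.

For constant $p$, the $r$th term of the sum in~\eqref{eq:sum} is $2^{-r/2}(1+t/A_r)^{-\beta/2}$. This is at most
\[
2^{-r/2}\min\big\{1,\,(A_r/(1+t))^{\beta/2}\big\}.
\]
If $\beta<1/2$, the sum is at most $C_p(1+t)^{-\beta/2}$. If $\beta>1/2$, splitting it at $4^r=1+t$ gives two geometric sums, each at most $C_p(1+t)^{-1/4}$. Finally, $\beta$ increases with $p$ and equals $1/2$ at $p=7-4\sqrt3$.
\end{proof}

\subsection{A Subject Process that Preserves Disagreement}
We now work on the torus $(\Z/M\Z)^2$ with coordinates $(\xi,\xi')$, where $M$ is a large power of two. The process will look at the opinions only during one short interval, in which it creates a small wave in the mean profile. After that, deterministic intensities repeatedly double the wavelength.

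Let $R=[A]\times[B]$, where $2A$ and $2B$ divide $M$. Call a vector \emph{$R$-symmetric} if it is invariant under the reflections in the lines $\xi\in\frac12+A\Z$ and $\xi'\in\frac12+B\Z$. The mirror images of $R$ tile the torus, so averages and inner products of such vectors can be computed on $R$. Their gradients vanish on the edges that cross a mirror line. Given weights on the edges of $R$, we extend them by reflection and give weight one to the crossing edges. Then~\eqref{eq:heat} preserves $R$-symmetry and reduces to the same equation on the grid graph $R$.

Let $\ell_0\ge4$ be a power of two, and put $\ell_r=2^r\ell_0$. For even $r$, define
\[
R_r=[\ell_r]\times[\ell_r/2],\qquad \phi_r=\sqrt2\cos\frac{\pi(\xi-\frac12)}{\ell_r}.
\]
For odd $r$, use the same definitions with the two axes exchanged. The $\phi_r$ are orthonormal, and $\phi_r$ is $R_r$-symmetric. Every $R_r$-symmetric vector is also $R_{r+1}$-symmetric.

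The next lemma turns $\phi_r$ into $\phi_{r+1}$. Its error is expressed through the energy dissipated, which will let us add the errors over many scales.

\begin{lemma}\label{lem:double}
There is an absolute constant $C_1$ with the following property. For each $r\ge0$ and $q\in(0,1]$, there is a deterministic schedule of weights in $\{q,1\}$ on $R_{r+1}$, of duration $3\ell_r^2/\sqrt q$, under which~\eqref{eq:heat} carries any vector $u$ to a vector $\tilde u$ satisfying
\begin{multline*}
|\ip{\tilde u}{\phi_{r+1}}-\ip{u}{\phi_r}|\\
\le C_1\Big(q^{1/4}\sqrt{\|u\|^2-\|\tilde u\|^2}+\ell_r^{-1/2}\|u\|\Big).
\end{multline*}
\end{lemma}
\begin{proof}
By symmetry we may take $r$ even. Write $\ell=\ell_r$, so that $R_{r+1}=[\ell]\times[2\ell]$.

\emph{Step 1: a family of partitions.} For an integer $s\in[-\ell,2\ell]$, put $\kappa_s=\max(\xi,\xi'-s)$. We call the nonempty level sets of $\kappa_s$ \emph{hooks}, and we label the hook $\{\kappa_s=i\}$ by the pair of positive integers $(i,j)$, where $j=i+s$. This hook is the part of the rectangle lying in the two arms
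\[
\{\xi=i,\ \xi'\le j-1\}\quad\text{and}\quad\{\xi'=j,\ \xi\le i\}.
\]
It is a path with at most $3\ell$ vertices. The hooks are the columns when $s=2\ell$, and they are the rows when $s=-\ell$. Let $P_s$ be the orthogonal projection that averages over each hook.

Define
\[
\Phi(i,j)=\frac{\min(i,\ell)\min(j,2\ell)}{2\ell^2},
\]
and let $v_s$ equal $\sqrt2\cos(\pi\Phi(i,j))$ on the hook labeled $(i,j)$. Then $v_{2\ell}=\sqrt2\cos(\pi\xi/\ell)$ and $v_{-\ell}=\sqrt2\cos(\pi\xi'/(2\ell))$, so
\begin{equation}\label{eq:ends}
\|v_{2\ell}-\phi_r\|+\|v_{-\ell}-\phi_{r+1}\|\le C/\ell .
\end{equation}

When $s$ decreases by one, the label $(i,j)$ becomes $(i,j-1)$ on the vertical arm and $(i+1,j)$ on the horizontal arm. Also, the values of $\kappa_s$ at adjacent vertices differ by at most one. A unit change in one argument changes $\Phi$ by at most $1/\ell$. With $w_s=v_{s-1}-v_s$, we thus have the pointwise bounds
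\begin{equation}\label{eq:lip}
|\nabla v_s|\le C/\ell,\qquad |w_s|\le C/\ell .
\end{equation}

\emph{Step 2: cancellation on each hook.} We claim that
\begin{equation}\label{eq:cancel}
\|P_sw_s\|\le C\ell^{-3/2}.
\end{equation}
Consider the hook $(i,j)$. If $i>\ell$, only its horizontal arm is present, and $\Phi(i+1,j)=\Phi(i,j)$. If $j>2\ell$, only its vertical arm is present, and $\Phi(i,j-1)=\Phi(i,j)$. In both cases $w_s=0$ on the hook.

If $i<\ell$ and $j\le2\ell$, then $2\ell^2\Phi$ changes by $-i$ at $j-1$ vertices and by $j$ at $i$ vertices. These changes sum to $i$, so the average change of $\Phi$ on the hook lies in $[0,1/(2\ell^2)]$. Taylor's formula then gives $|P_sw_s|\le C/\ell^2$ on the hook.

Only the hook with $i=\ell$ remains. It contains at most $3\ell$ of the $2\ell^2$ vertices, and $|P_sw_s|\le C/\ell$ on it by~\eqref{eq:lip}. This proves~\eqref{eq:cancel}.

\emph{Step 3: the schedule.} Take $s=2\ell,2\ell-1,\dots,-\ell+1$ in turn. For a time $\tau=\ell/\sqrt q$, give weight $1$ to the edges within the hooks of $\kappa_s$ and weight $q$ to all other edges. For these weights, write $\mathcal E_s(y)=\ip{y}{L_ay}$. Let $u_s$ and $u_{s-1}$ be the states at the start and end of this step. Then
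\[
d_s:=\|u_s\|^2-\|u_{s-1}\|^2=\int\mathcal E_s(u(t))\,dt ,
\]
where the integral is over the step. We have
\begin{multline}\label{eq:three}
\ip{u_{s-1}}{v_{s-1}}-\ip{u_s}{v_s}=\ip{u_{s-1}-u_s}{v_s}\\
+\ip{(I-P_s)u_{s-1}}{w_s}+\ip{u_{s-1}}{P_sw_s}.
\end{multline}

The vector $v_s$ is constant on hooks, so $\mathcal E_s(v_s)\le Cq/\ell^2$ by~\eqref{eq:lip}. The first term on the right of~\eqref{eq:three} equals $-\frac12\int\ip{u(t)}{L_av_s}\,dt$. By the Cauchy--Schwarz inequality, its absolute value is at most
\[
\tfrac12\sqrt{d_s\,\tau\,\mathcal E_s(v_s)}\le Cq^{1/4}\sqrt{d_s/\ell}.
\]

The weights are constant during the step, so $\mathcal E_s(u(t))$ is nonincreasing and $\mathcal E_s(u_{s-1})\le d_s/\tau$. The Poincar\'e inequality on paths with at most $3\ell$ vertices gives $\|(I-P_s)u_{s-1}\|^2\le9\ell^2d_s/\tau$. By~\eqref{eq:lip}, the second term is also at most $Cq^{1/4}\sqrt{d_s/\ell}$ in absolute value. By~\eqref{eq:cancel}, the third is at most $C\ell^{-3/2}\|u\|$ in absolute value.

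There are $3\ell$ steps, and $\sum_sd_s=\|u\|^2-\|\tilde u\|^2$. Sum~\eqref{eq:three} over $s$, use $\sum_s\sqrt{d_s/\ell}\le(3\sum_sd_s)^{1/2}$, and apply~\eqref{eq:ends}.
\end{proof}

The errors that accumulate can be removed by a period of full discussion, which we call a \emph{cleaning}.

\begin{lemma}\label{lem:clean}
Let $u$ be $R_r$-symmetric with average zero, and suppose that $\ip{u}{\phi_r}\ge\alpha\|u\|$, where $\alpha\in(0,1]$. Running~\eqref{eq:heat} with $a\equiv1$, for a time depending only on $\ell_r$ and $\alpha$, gives a vector $\tilde u$ with
\[
\ip{\tilde u}{\phi_r}=\alpha\ip{u}{\phi_r}\ge\tfrac12\|\tilde u\|.
\]
\end{lemma}
\begin{proof}
On the grid $R_r$, the vector $\phi_r$ is an eigenvector of the Laplacian with the simple eigenvalue $\lambda=4\sin^2(\pi/(2\ell_r))$. Every other nonzero eigenvalue is at least $4\sin^2(\pi/\ell_r)\ge2\lambda$. Run for time $(2/\lambda)\log(1/\alpha)$. The component along $\phi_r$ is multiplied by $\alpha$, and the remainder ends with norm at most $\alpha^2\|u\|\le\alpha\ip{u}{\phi_r}$.
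\end{proof}

\begin{proof}(Lower bound in Theorem~\ref{thm:main})
Fix absolute constants $\eta\in(0,\frac12]$ and $\ell_0$ such that
\begin{equation}\label{eq:constants}
C_1\sqrt{2\eta}\le\tfrac18,\qquad C_1\sum_{r\ge0}\ell_r^{-1/2}\le\tfrac18 .
\end{equation}
Let $t_*$ be the least nonnegative integer with $p(t_*)\le\eta^2$, or $\infty$ if there is none. If $t'=\min(t,t_*)>1$, then $p>\eta^2$ on $[0,t'-1]$, so $J(t)\ge\eta\log t'$. Hence, in all cases,
\begin{equation}\label{eq:tstar}
1+\min(t,t_*)\le2\exp(J(t)/\eta).
\end{equation}
Start from independent uniform $\pm1$ scores, and write $g=\nabla x$. At all times $|g_e|\le2$, the mean profile $u$ has average zero, and $\|u\|^2\le D\le1$. The process has three phases.

\emph{Phase 1: waiting.} Use full discussion until time $t_*$. For $t\le t_*$ we have $u(t)=0$ and $\Ex[x(t)\mid x(0)]=\exp(-tL/2)x(0)$. The $2m$ edges are equivalent under the symmetries of the torus, so Jensen's inequality gives
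\[
\Ex g_e(t)^2\ge\frac1{2m}\tr\big(L\exp(-tL)\big).
\]
As $M\to\infty$, the right side tends to $\frac12\int_{[0,1]^2}\lambda\exp(-t\lambda)\,d\theta$, where $\lambda=4\sin^2\pi\theta_1+4\sin^2\pi\theta_2$. Restrict the integral to $\frac14\le\theta_i\sqrt{1+t}\le\frac12$ for $i=1,2$. For large $M$, this gives
\begin{equation}\label{eq:grad}
4D(t)\ge\Ex g_e(t)^2\ge c(1+t)^{-2}.
\end{equation}
Together with~\eqref{eq:tstar}, this proves the lower bound when $t\le t_*$. From now on, $t_*$ is finite. By~\eqref{eq:grad} and $|g_e|\le2$, we have $\Ex|g_e(t_*)|\ge\gamma$, where $\gamma=c(1+t_*)^{-2}$.

\emph{Phase 2: creating a wave.} Let $\psi=\nabla\phi_0$ and $\delta=\gamma/224$. For $s\in(t_*,t_*+\delta]$, set $a_e(s)=1$ if $g_e(s-)\psi_e<0$, and $a_e(s)=\frac12$ otherwise. This respects the floor. The rule and the initial law are invariant under the reflections of $R_0$, so $u$ is $R_0$-symmetric. With the $1$-Lipschitz function $F(z)=\frac14|z|-\frac34z$, we have
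\[
\frac{d}{ds}\ip{u(s)}{\phi_0}=\frac1{2m}\sum_e\Ex F(g_e(s)\psi_e).
\]
Since $\Ex g_e(t_*)=0$, we have $\Ex F(g_e(t_*)\psi_e)\ge\gamma|\psi_e|/4$. Only seven clocks can change $g_e$, so $\Ex|g_e(s)-g_e(t_*)|\le28\delta=\gamma/8$ throughout this phase. Each summand therefore stays at least $\gamma|\psi_e|/8$. As $\frac1m\sum_e|\psi_e|$ is a positive absolute constant, the phase ends with $\ip{u}{\phi_0}\ge\alpha$, where $\alpha=c\gamma^2$.

Since $\|u\|\le1$, we can now clean with this $\alpha$, using Lemma~\ref{lem:clean}. At the end of the cleaning, at a time $t_0$, we have
\begin{equation}\label{eq:seed}
\begin{gathered}
\sigma_0:=\ip{u(t_0)}{\phi_0}\ge\tfrac12\|u(t_0)\|,\\
\sigma_0\ge\alpha^2\ge c(1+t_*)^{-8}.
\end{gathered}
\end{equation}

\emph{Phase 3: doubling the wavelength.} Stage $r=0,1,\dots$ starts at a time $t_r$ and runs the schedule of Lemma~\ref{lem:double} with $q=q_r:=p(t_r)\le\eta^2$. This respects the floor because $p$ is nonincreasing. We group consecutive stages into batches. A batch ends as soon as its sum of $\sqrt{q_r}$ reaches $\eta$, so that sum never exceeds $2\eta$. If stage $r$ ends a batch, we follow it by a cleaning on $R_{r+1}$ with $\alpha=\frac14$. Then stage $r+1$ begins. The times $t_r$ are deterministic and do not depend on $M$.

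Suppose that a batch begins at stage $r$ with a vector $u$ such that $\sigma:=\ip{u}{\phi_r}\ge\frac12\|u\|$. Let $\tilde u$ be the vector at the end of a stage $r'$ of this batch. Sum the bounds of Lemma~\ref{lem:double} over the stages $r,\dots,r'$. The dissipated energies add up to at most $\|u\|^2$. Hence the Cauchy--Schwarz inequality and~\eqref{eq:constants} give
\[
|\ip{\tilde u}{\phi_{r'+1}}-\sigma|\le\big(C_1\sqrt{2\eta}+\tfrac18\big)\|u\|\le\tfrac14\|u\|.
\]
It follows that $\ip{\tilde u}{\phi_{r'+1}}\ge\sigma/2\ge\frac14\|\tilde u\|$. Thus Lemma~\ref{lem:clean} applies at the end of the batch. The next batch begins under the same hypothesis, with $\sigma$ replaced by a number that is at least $\sigma/8$.

Stage $k-1$ lasts at least $3\ell_{k-1}^2\ge4^k$, so $t_k\ge4^k$ for $k\ge1$. Consequently,
\[
\sqrt{q_k}\le\sqrt{p(4^k)}\le2\big(J(4^k)-J(4^{k-1})\big).
\]
The number of batches completed by time $t_{r+1}$ is therefore at most $\eta^{-1}\sum_{k\le r}\sqrt{q_k}\le(1+2J(4^r))/\eta$. Induction from~\eqref{eq:seed} gives
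\begin{equation}\label{eq:signal}
\ip{u(t_{r+1})}{\phi_{r+1}}\ge\frac{\sigma_0}2\,8^{-(1+2J(4^r))/\eta}.
\end{equation}

Given $t>t_*$, let $r\ge0$ be the least index with $t_{r+1}>t$. Then $4^r\le\max(1,t)$, so $J(4^r)\le1+J(t)$. Take $M\ge2\ell_{r+1}$ large enough for~\eqref{eq:grad} to hold at $t_*$, and use full discussion after time $t_{r+1}$. We have
\[
D(t)\ge D(t_{r+1})\ge\ip{u(t_{r+1})}{\phi_{r+1}}^2 .
\]
By~\eqref{eq:tstar}, \eqref{eq:seed} and~\eqref{eq:signal}, this is at least $c\exp(-CJ(t))$.
\end{proof}

\begin{proof}(Lower bounds in Theorem~\ref{thm:const})
Part (a) follows from Theorem~\ref{thm:main}, since $J(t)=\sqrt p\log(1+t)$. For part (b), use full discussion and independent uniform $\pm1$ scores on a cycle. Jensen's inequality gives $D(t)\ge(\tr\exp(-tL)-1)/m$. As $m\to\infty$, this tends to $\int_0^1\exp(-4t\sin^2\pi\theta)\,d\theta\ge c(1+t)^{-1/2}$.
\end{proof}

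\section{Implications}\label{sec:impl}
We now compare general subject processes with gossip, translate the bounds into statements about rankings, and pass to an infinite society.

\subsection{Gossip Model and Binomial Selection}
For a single candidate, binomial selection is full discussion run on the clock $\int_0^tp$. By Theorem~\ref{thm:const}(b) with floor one, its worst-case disagreement from standard initial scores has order $(1+\int_0^tp)^{-1/2}$. This agrees with the $\epsilon^{-4}$ time scale in~\cite{EPP}. Theorem~\ref{thm:main} shows how much is lost when further discussions are allowed. For a small constant $p$, the exponent drops from $1/2$ to order $\sqrt p$. For $p(t)=(\log(3+t))^{-3}$, polynomial decay is replaced by no uniform decay at all.

Lemma~\ref{lem:decay} also gives a comparison with gossip that needs no randomness in the initial scores.

\begin{corollary}\label{cor:compare}
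Fix a finite connected graph and a deterministic $x(0)$, and let $D^\circ$ be the disagreement under full discussion. For every subject process with floor $p$, every $T\ge1$ and every $t\ge0$,
\[
D(t)\le6D^\circ(T)+6D(0)\exp\Big(-\int_0^t\frac{\beta(s)\,ds}{12T+s}\Big).
\]
\end{corollary}
\begin{proof}
Write $x(0)-\bar x\one=y+y'$, where $y'$ is the component for eigenvalues below $1/T$. By~\eqref{eq:heat} and Jensen's inequality,
\[
\|y'\|^2\le3\|\exp(-TL/2)(x(0)-\bar x\one)\|^2\le3D^\circ(T).
\]
The projections~\eqref{eq:update} do not increase the norm of $y'$. Apply Lemma~\ref{lem:decay} to $y$, and use $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$ at time $t$.
\end{proof}

For instance, suppose that gossip reduces the disagreement of a given profile to $\epsilon D(0)$ by time $T\ge1$. Then every process with constant floor $p$ reduces it to $12\epsilon D(0)$ by time $12T\epsilon^{-(1+p)/(2\sqrt p)}$.

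\subsection{Top-$k$ Selective Gossiping}
Suppose that the rows of $X(0)$ are i.i.d., with mean vector $\mu\in\R^n$ and entries of variance at most one. For $1\le k<n$, let $\Top_k(v)$ be the set of indices whose entries are at least the $k$th largest entry of $v$. The \emph{margin} is the difference between the $k$th and $(k+1)$st largest entries of $\mu$. Agent $i$ is \emph{mistaken} at time $t$ if its row $X_i(t)$ satisfies $\Top_k(X_i(t))\ne\Top_k(\mu)$.

\begin{corollary}\label{cor:topk}
In this setting, the following statements hold.
\begin{enumerate}[(a)]
\item Let the margin be at least $\epsilon>0$. On every finite connected graph and for every subject process with floor $p$, the expected fraction of mistaken agents at time $t$ is at most
\[
\frac{2n}{\epsilon^2}\Big(C\exp(-J(t)/3)+\frac1m\Big).
\]
\item Let $n=2$, $k=1$ and $0<\epsilon\le c\exp(-CJ(t))$. There are arbitrarily large tori, initial profiles with margin $\epsilon$ and subject processes with floor $p$ for which that expected fraction is at least $\epsilon$.
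\end{enumerate}
\end{corollary}
\begin{proof}
(a) A mistaken agent $i$ has $X_{ij'}(t)\ge X_{ij}(t)$ for some $j\in\Top_k(\mu)$ and $j'\notin\Top_k(\mu)$. Hence $\sum_l(X_{il}(t)-\mu_l)^2\ge\epsilon^2/2$. The column $x$ of any candidate $l$ satisfies
\[
\Ex\|x(t)-\mu_l\one\|^2=D(t)+\Ex(\bar x-\mu_l)^2\le D_p^*(t)+1/m .
\]
Now use Markov's inequality and Theorem~\ref{thm:main}.

(b) Let the first candidate follow the construction for the lower bound of Theorem~\ref{thm:main}. With a suitable $c$, this gives $D(t)\ge4\epsilon$. Let every agent give the second candidate the score $\epsilon$, and let that candidate be discussed at every meeting. For a uniformly chosen agent, the first score $Y$ at time $t$ satisfies $|Y|\le1$, $\Ex Y=0$ and $\Ex Y^2\ge4\epsilon$. Thus $\Ex\max(Y,0)=\frac12\Ex|Y|\ge2\epsilon$, and so $Y>\epsilon$ with probability at least $\epsilon$.
\end{proof}

Part (a) applies to top-$k$ selective gossip and to Hegselmann--Krause gossip once random extra subjects are added. For two candidates and a constant floor, the two parts match in the following sense. As $\epsilon\to0$, the worst-case time for large societies with margin $\epsilon$ to bring the expected mistaken fraction below $\epsilon$ is $\epsilon^{-\Theta(1/\sqrt p)}$.

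\subsection{An Infinite Society}
Consider the same dynamics on $\Z^2$, started from independent uniform $\pm1$ scores. Influence travels only along edges whose clocks ring in order. The probability that it reaches a given agent from distance $d$ by time $t$ is at most
\begin{equation}\label{eq:speed}
(4t)^d/d!\,,
\end{equation}
so the scores are well defined. Call a subject process \emph{homogeneous} if the joint law of the initial scores and the counting processes $N_e$ is invariant under translations.

The next result shows that the unconditional convergence theorem of~\cite{TFNM} does not extend to infinite societies, even homogeneous ones. Condition~\eqref{eq:test} is exactly what guarantees convergence in mean square. We write $x_o(t)$ for the score at the origin.

\begin{theorem}\label{thm:infinite}
On $\Z^2$ with independent uniform $\pm1$ initial scores, the following statements hold.
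\begin{enumerate}[(a)]
\item Every homogeneous process with floor $p$ satisfies $\Ex x_o(t)^2\le C\exp(-J(t)/3)$. In particular, if $J(\infty)=\infty$, every score converges to zero in mean square.
\item If $J(\infty)<\infty$, there is a homogeneous process with floor $p$ in which almost surely every edge discusses the candidate infinitely often, and yet $x_o(t)$ does not converge in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a box of side $M$, and run the dynamics in it using only the discussions on its own edges. This is a process with floor $p$ for the original filtration, so Theorem~\ref{thm:main} applies to it. The average score in the box has mean zero and variance $M^{-2}$. By~\eqref{eq:speed}, the expected fraction of agents in the box whose scores differ between the two dynamics at time $t$ tends to zero as $M\to\infty$. All scores lie in $[-1,1]$, and homogeneity makes $\Ex x_i(t)^2$ independent of $i$. Letting $M\to\infty$ proves the bound.

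(b) Replace $p(t)$ by $\max\{p(t),1/(1+t)\}$. This keeps $J(\infty)$ finite, and now $\int_0^\infty p=\infty$, so every edge will almost surely have infinitely many discussions. The time $t_*$ is finite because $J(\infty)<\infty$.

Run the three phases of the lower bound on $\Z^2$, with infinitely many stages. Each intensity depends only on the time, the edge and the scores at its two ends. By~\eqref{eq:speed}, the mean profile at any fixed time is the pointwise limit of the mean profiles on large tori. Hence~\eqref{eq:signal} gives a number $\rho>0$ with $\ip{u(t_r)}{\phi_r}\ge\rho$ for all $r\ge1$, the inner product being taken on $R_r$.

To make the process homogeneous, let $\omega$ be a uniformly distributed pair of $2$-adic integers, that is, a consistent choice of uniform offsets modulo every power of two. Take $\omega$ independent of everything else, and include it in $\F_0$. Up to time $t_r$, the rules have period $2\ell_r$ in both directions. We may therefore let each edge $e$ follow the rule prescribed for $e+\omega$. The resulting process is homogeneous, and
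\[
\Ex[x_o(t_r)\phi_r(\omega)]=\ip{u(t_r)}{\phi_r}\ge\rho .
\]
The random variables $\phi_r(\omega)$ are orthonormal. If the bounded variables $x_o(t)$ converged in probability, they would converge in mean square. The left side would then tend to zero by Bessel's inequality, which is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}
For standard initial scores and subject processes with a nonincreasing floor $p$, we showed that the integral of $\sqrt{p(t)}/(1+t)$ governs mean-square agreement uniformly over all finite connected societies. Its divergence plays the role that infinite flow plays in a fixed society.

Our bounds concern the average agent, and they do not cover subject processes that depend on future meetings. The slow process was designed for the purpose, and we do not claim that the top-$k$ or Hegselmann--Krause rule attains the lower bound. It remains to find the exact decay exponent for a small constant floor, and the smallest floor for which the exponent is $1/2$.

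\end{document}
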